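# One Selfish Agent Is Enough: Lower Bounds for Maximizing Social Impact under Limited Social Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Socially aware agents excuse envy towards anyone who makes better use of a bundle than they would. For such agents, maximum social impact is compatible with envy-freeness up to one good. Deligkas et al. showed that limiting this awareness makes the compatibility weakly NP-hard to decide. We show that it also rules out any substantial approximation.

Suppose that each of $n$ agents values each of $m$ goods at one. The fair allocation of largest impact is then easy to find if all agents are aware, and also if none is. If $c$ agents are unaware, $1\le c\le n/2$, it is NP-hard to approximate within $(1-\delta)n/(c+2)$ for every fixed $\delta>0$, while $n/c+1$ is achievable. If all agents are $\alpha$-approximately aware for a rational $\alpha\in(0,1)$, and impacts are encoded in binary, it is NP-hard to approximate within $0.8(1-\alpha)n$ for every fixed $n\ge4$, while $(1-\alpha)n+\alpha$ is achievable. Both lower bounds hold even when a fair allocation of maximum impact exists and the algorithm may leave envy of $m^{1-\varepsilon}$ goods.

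For general additive valuations, we determine the optimal exponent of pseudo-polynomial algorithms under the Exponential Time Hypothesis. It is $\Theta(n(c+d))$ when $c\ge1$ agents are unaware and at most $d\ge2$ agents tie for the highest impact on any good.

## 1 Introduction

A town has bought a large batch of solar panels for its $n$ households. Every household wants as many as it can get, but only Ada's roof gets any sun. If the neighbours care about the common good, Ada can have all the panels and nobody will complain.

Now suppose that one neighbour, Ben, does not care, and insists on having about as many panels as Ada. It may seem that this costs the town half of its electricity. However, Ben's panels produce nothing, so the other households have no reason to excuse *his* share. Each of them asks for as much as Ben, and Ada is left with roughly a $1/n$ fraction. To avoid this, the town would have to find Ben a bundle that he uses better than anyone who might envy him. We show that finding such an excuse is computationally hard.

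The model behind this story is due to Flammini, Greco, and Varricchio [6]. Each agent has a valuation and a social impact function, and a *socially aware* agent disregards any bundle on which its owner has strictly higher impact. They proved that, for such agents, some social impact maximizing (SIM) allocation is envy-free up to one good (EF1).

Deligkas, Eiben, Goldsmith, Knop, and Schierreich [5] studied what happens when some agents are unaware, or when agents are aware only up to a factor $\alpha<1$. In both cases, deciding whether a SIM and fair allocation exists is NP-hard [5, Theorems 9 and 11]. Their reductions use two agents and large valuations, and the hardness comes from balancing the bundles exactly. This leaves room for efficient algorithms that assume simple valuations, tolerate a little more envy, or give up a little impact. It also leaves open whether their pseudo-polynomial algorithms [5, Theorems 4 and 10], whose exponent is quadratic in $n$, can be sped up when almost everyone is aware.

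### 1.1 Our Contribution

We first show that the three concessions do not help, even when they are made together. Our hard instances have *uniform* valuations: every agent values every good at one. Table 1 gives the bounds.

| Awareness | NP-hard ratio | Achievable ratio |
|---|---|---|
| all agents aware | – | $1$ [6] |
| $c$ agents unaware, $1\le c\le n/2$ | $(1-\delta)\,n/(c+2)$ (Thm. 1) | $n/c+1$ (Thm. 2) |
| all agents $\alpha$-aware, rational $0<\alpha<1$ | $0.8(1-\alpha)n$ (Thm. 3) | $(1-\alpha)n+\alpha$ (Thm. 4) |
| all agents unaware | – | $1$ (Prop. 1) |

*Table 1. Approximating the largest social impact of a fair allocation under uniform valuations. Theorem 1 uses 0/1 impacts and growing $n$. Theorem 3 holds for every fixed $n\ge4$ and uses impacts encoded in binary.*

Thus limited awareness is harder to handle than no awareness, and the best ratio *improves* as more agents become selfish. Both lower bounds hold under the promise that a SIM and fair allocation exists, and against algorithms that may leave envy of $m^{1-\varepsilon}$ goods.

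Theorem 4 applies to all identical valuations and compares with the unconstrained optimum. Together with an example, it determines the price of fairness for $\alpha$-aware agents with identical valuations up to an additive term of one.

We then turn to exact algorithms for general additive valuations. Assuming the Exponential Time Hypothesis (ETH), the optimal exponent is $\Theta(n(c+d))$, where $c\ge1$ agents are unaware and $d\ge2$ bounds the number of impact maximizers of a good (Theorem 5). In particular, the quadratic exponent of [5] is necessary already for one unaware agent.

### 1.2 Related Work

For unaware agents, Flammini et al. [6] showed that EF1 can cost a factor $n$ in social impact. They also showed how to retain a $1/n$ fraction in polynomial time, with EF1 for identical valuations and with envy-freeness up to two goods for arbitrary additive valuations. Hence, for $c=1$, the ratio in Theorem 1 is within about a factor three of the best possible even for arbitrary additive valuations.

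Bu et al. [4] studied the same objective for unaware agents under the name *allocator's efficiency*. They proved NP-hardness of approximation within $n^{1/2-\varepsilon}$ and $m^{1-\varepsilon}$ for 0/1 valuations. That hardness disappears for uniform valuations, and also when envy of $2n^2$ goods is tolerated (Proposition 1). Ours persists under both changes. Aziz et al. [1] gave hardness results and pseudo-polynomial algorithms for the case where impacts equal valuations.

Bliem, Bredereck, and Niedermeier [2] transferred hardness from bin packing to efficient envy-free allocation. Bringmann, Dürr, and Węgrzycki [3] proved a tight ETH bound for bin packing, with an exponent linear in the number of bins. Our Lemma 2 adapts their construction to vectors. The use of large forced goods to make EF1 constraints tight follows [1, 5].

## 2 Preliminaries

There are $n$ agents and a set $M$ of $m\ge1$ goods. Agent $i$ has an additive *valuation* $v_i$ and an additive *social impact function* $s_i$, both with non-negative integer values. Valuations are *identical* if all $v_i$ coincide, and *uniform* if $v_i(g)=1$ for all $i$ and $g$.

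An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. Its social impact is $\mathrm{SI}(\mathcal A)=\sum_i s_i(A_i)$. An agent with the largest $s_i(g)$ is a *maximizer* of $g$. An allocation is *SIM* if every good goes to a maximizer, that is, if its impact equals
$$\mathrm{OPT}=\sum_{g\in M}\max_i s_i(g).$$

### 2.1 Solution Concepts

All the forms of awareness we consider differ only in which bundles an agent compares with their own.

**Definition 1.** Let $\alpha\in[0,1]$. An *$\alpha$-aware* agent $i$ *watches* agent $j$ in $\mathcal A$ if $s_i(A_j)\ge\alpha\, s_j(A_j)$. We call $1$-aware agents *aware* and $0$-aware agents *unaware*.

An unaware agent watches everybody. When we say that $c$ agents are unaware, the others are aware.

**Definition 2.** An allocation is *$k$-fair* if, whenever $i$ watches $j$, there is a set $X$ of at most $k$ goods with $v_i(A_i)\ge v_i(A_j\setminus X)$. It is *fair* if it is $1$-fair.

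Depending on the agents, fairness is EF1, SA-EF1, $\alpha$-SA-EF1, or the mixed notion of [5]. For uniform valuations, $k$-fairness says that
$$i\text{ watches }j\quad\Longrightarrow\quad |A_i|\ge|A_j|-k. \tag{1}$$

An EF1 allocation always exists and is fair for any kind of agents. Let $\mathrm{FOPT}$ be the largest impact of a fair allocation. A *$\rho$-approximation* is a polynomial-time algorithm that returns a fair allocation of impact at least $\mathrm{FOPT}/\rho$.

## 3 Socially Unaware Agents

If all agents are aware, a fair SIM allocation can be found in polynomial time [6]. For comparison with our lower bounds, we record that standard tools handle the opposite extreme.

Call an allocation *balanced* if each bundle has size between $\lfloor m/n\rfloor$ and $\lceil m/n\rceil$. The fractional allocations obeying these bounds form an integral flow polytope. Hence a balanced allocation of maximum impact can be computed in polynomial time, and no balanced fractional allocation has larger impact.

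**Proposition 1.** *Suppose that all agents are unaware. For uniform valuations, a fair allocation of impact $\mathrm{FOPT}$ can be found in polynomial time. For 0/1 valuations, a $2n^2$-fair allocation of impact at least $\mathrm{FOPT}$ can be found in polynomial time.*

*Proof.* For uniform valuations, the fair allocations are exactly the balanced ones.

For 0/1 valuations, maximize impact over fractional allocations $x$ subject to $v_i(x_j)\le v_i(x_i)+1$ for all $i\ne j$. Every fair allocation is feasible. An optimal vertex has at most $m+n(n-1)$ non-zero entries, so it splits at most $n(n-1)$ goods. Give each split good to a maximizer. The impact does not decrease, and $v_i(A_j)-v_i(A_i)\le1+2n(n-1)\le2n^2$ for all $i,j$. ∎

## 4 Limited Social Awareness

### 4.1 Some Agents Socially Unaware

In our first reduction, an unaware agent has an aware twin. Both need large bundles, and they compete for the few goods that would excuse those bundles. If either of them lacks an excuse, envy spreads to almost everybody within four steps.

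**Theorem 1.** *Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$, and a polynomial-time computable function $c=c(n)$ with $1\le c\le n/2$. For instances with uniform valuations, 0/1 impacts, and exactly $c$ unaware agents, it is NP-hard to distinguish the following cases.*

1. *There is a $0$-fair SIM allocation.*
2. *Every $m^{1-\varepsilon}$-fair allocation has impact at most $(1+\delta)\frac{c+2}{n}\,\mathrm{OPT}$.*

*In particular, there is no $(1-\delta)\frac{n}{c+2}$-approximation unless $\mathrm P=\mathrm{NP}$.*

*Proof.* We reduce from Set Splitting, which is NP-complete [8]. The input is a family $\mathcal F$ of $q\ge1$ subsets of a set $V$. The question is whether $V$ can be partitioned into two parts that both meet every $F\in\mathcal F$.

Let $n=\lceil30q/\delta\rceil$. The unaware agents are $u,u_2,\dots,u_c$. The aware agents are an *expert* $z$, a *twin* $u'$, three *inspectors* for each $F\in\mathcal F$, and a *crowd* formed by all remaining agents. This is possible because $c+2+3q\le n$.

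There are $\sigma=|V|+c+1$ *special* goods: the elements of $V$, two *badges*, and one *token* for each of $u_2,\dots,u_c$. Let $K=\sigma\lceil(40n/\delta)^{1/\varepsilon}\rceil$. We add $K$ *main* goods and $(c+1)K-\sigma$ *fillers*, so that $m=(c+2)K$. The instance has polynomial size. The impacts are as follows.

| | main good | element $e\in V$ | badge | token | filler |
|---|---|---|---|---|---|
| $z$ | 1 | 0 | 0 | 0 | 0 |
| $u,\ u'$ | 0 | 1 | 1 | 0 | 0 |
| $u_t$, $t\ge2$ | 0 | 0 | 0 | 1 for their own, else 0 | 0 |
| inspector of $F$ | 0 | 0 if $e\in F$, else 1 | 1 | 0 | 0 |
| crowd | 0 | 1 | 0 | 0 | 0 |

Suppose first that $(V_1,V_2)$ splits every set. Give the main goods to $z$, the set $V_1$ and a badge to $u$, the set $V_2$ and the other badge to $u'$, and each token to its agent. Use the fillers to bring the bundles of $u,u',u_2,\dots,u_c$ up to size $K$. This allocation is SIM.

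Agents with $K$ goods envy nobody. The other agents are the inspectors and the crowd. They do not watch $z$, because of the main goods, or any $u_t$, because of the token. Their impact on each good is at most that of $u$ and $u'$. Moreover, each of $A_u$ and $A_{u'}$ contains a good on which it is strictly smaller: a badge for the crowd, and an element of $F$ for an inspector of $F$. So they watch no non-empty bundle, and the allocation is $0$-fair.

Now suppose that no splitting exists. Let $\mathcal A$ be any $k$-fair allocation with $k=m^{1-\varepsilon}$, not necessarily SIM, and put $x=|A_z|$. We apply (1) four times.

1. Every unaware agent watches $z$, and so holds at least $x-k$ goods.
2. The twin has the same impact function as $u$. So $u'$ watches $u$ and holds at least $x-2k$ goods.
3. The disjoint sets $A_u$ and $A_{u'}$ cannot both meet every set of $\mathcal F$. Choose $a\in\{u,u'\}$ and $F\in\mathcal F$ with $A_a\cap F=\emptyset$. The three inspectors of $F$ have the same impact as $a$ on every good outside $F$. So they watch $a$, and each holds at least $x-3k$ goods.
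4. One of these three inspectors has no badge. On all other goods, the crowd has at least this inspector's impact. So every crowd agent watches this inspector and holds at least $x-4k$ goods.

Thus at least $n-3q\ge(1-\delta/10)n$ agents hold at least $x-4k$ goods each, which gives $x\le(1+\delta/5)m/n+4k$. By the choice of $K$, both $k$ and $\sigma$ are at most $\delta m/(40n)$. Since $\mathrm{OPT}\ge K=m/(c+2)$, we obtain
$$\mathrm{SI}(\mathcal A)\le x+\sigma\le(1+\delta)\frac mn\le(1+\delta)\frac{c+2}{n}\,\mathrm{OPT}.$$

Finally, in the first case $\mathrm{FOPT}=\mathrm{OPT}$. An algorithm with the stated ratio would then return a fair allocation whose impact exceeds this bound, and so would distinguish the cases. ∎

**Remark 1.** A constant multiplicative relaxation of fairness does not help either. If (1) is weakened to $|A_i|\ge\beta(|A_j|-k)$ for some $\beta\in(0,1]$, the four steps give bundles of size at least $\beta^4x-4k$. The bound in the second case therefore grows only by the factor $\beta^{-4}$.

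We complement the hardness with an algorithm that ignores awareness altogether.

**Theorem 2.** *For uniform valuations and $c\ge1$ unaware agents, there is an $(n/c+1)$-approximation.*

*Proof.* Return a balanced allocation of maximum impact. It is EF1, and hence fair.

Let $\mathcal A^*$ attain $\mathrm{FOPT}$. Some unaware agent holds at most $m/c$ goods, so by (1) every bundle has size at most $m/c+1$. Put $\theta=1/(n/c+1)$ and $\mu=\max\{1,m/n\}$. Then $\theta|A_j^*|\le\mu$ for all $j$.

Give each agent $j$ a $\theta$ fraction of every good in $A^*_j$. Distribute the remainder so that nobody's total exceeds $\mu$, which is possible because $n\mu\ge m$. If $m\ge n$, all totals equal $m/n$; otherwise they lie in $[0,1]$. This fractional allocation is balanced and has impact at least $\theta\,\mathrm{FOPT}$. The returned allocation is at least as good. ∎

### 4.2 Approximate Awareness

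When $\alpha<1$, envy can travel down a sequence of agents, each slightly less useful than the previous one. The following lemma bounds the resulting impact.

**Lemma 1.** *Let $\mathcal A$ be $k$-fair under uniform valuations. Suppose that the agents can be ordered as $b_1,\dots,b_n$ so that each $b_{t+1}$ watches $b_t$. Then, for all $\lambda_1\ge\dots\ge\lambda_n\ge0$,*
$$\sum_t\lambda_t|A_{b_t}|\le\frac{m+n^2k}{n}\sum_t\lambda_t .$$

*Proof.* By (1), the numbers $y_t=|A_{b_t}|+tk$ are non-decreasing. Their sum is at most $m+n^2k$. Chebyshev's sum inequality gives $\sum_t\lambda_ty_t\le\frac1n\sum_t\lambda_t\sum_ty_t$. ∎

In the next reduction, the sequence can be broken only at its first link, and only by solving an instance of Partition.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$, an integer $n\ge4$, and $\varepsilon\in(0,1)$. Let $\Lambda=\alpha+\sum_{t=0}^{n-2}\alpha^t$, and fix $\rho$ with $1\le\rho<n/\Lambda$. For $n$ agents who are all $\alpha$-aware, with uniform valuations and impacts encoded in binary, it is NP-hard to distinguish the following cases.*

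1. *There is a $0$-fair SIM allocation.*
2. *Every $m^{1-\varepsilon}$-fair allocation has impact less than $\mathrm{OPT}/\rho$.*

*Moreover, $\dfrac n\Lambda>\dfrac{(1-\alpha)n}{1+\alpha(1-\alpha)}\ge0.8(1-\alpha)n$.*

*Proof.* The last claim follows from $\Lambda<\alpha+1/(1-\alpha)$ and $\alpha(1-\alpha)\le1/4$.

An instance of Partition [8] consists of positive integers $w_1,\dots,w_\ell$ with sum $2W$, and asks whether some of them sum to $W$. Let $q$ be the denominator of $\alpha$, so that $\alpha(1-\alpha)\ge1/q^2$. Set
$$D=4W+1,\qquad R=2q^2D,\qquad Q=q^nR(\ell+2),\qquad K=C\ell,$$
where $C\ge2$ is an integer constant chosen below.

The agents are an *expert* $z$, two *rivals* $y,y'$, and *followers* $f_2,\dots,f_{n-2}$. We call the last follower the *keeper*. The goods are $K$ *main* goods, *number* goods $g_1,\dots,g_\ell$, an *anchor*, and a *token*. The impacts are the following integers.

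| | main good | $g_h$ | anchor | token |
|---|---|---|---|---|
| $z$ | $Q$ | $R$ | $R$ | 0 |
| $y$ | $\alpha Q$ | $\alpha R-2w_h$ | $\alpha R+2W-1$ | 0 |
| $y'$ | $\alpha Q$ | $\alpha R+2w_h$ | $\alpha R-2W-1$ | 0 |
| $f_t$, $2\le t<n-2$ | $\alpha^tQ$ | $\alpha R$ | $\alpha R$ | 0 |
| $f_{n-2}$ | $\alpha^{n-2}Q$ | $R$ | $R$ | $R$ |

The rivals' impacts on the number goods and the anchor lie in $[\alpha R-D,\alpha R+D]$. Since $\alpha(1-\alpha)R\ge2D$, this interval is contained in $[0,R]$, and $\alpha R-D\ge\alpha(\alpha R+D)$. Comparing the rows good by good shows that, in every allocation, the rivals watch each other, $f_2$ watches both rivals, and $f_{t+1}$ watches $f_t$.

For a bundle $X$, let $w(X)=\sum_{g_h\in X}w_h$, and let $a\in\{0,1\}$ indicate whether $X$ contains the anchor. Then
$$\alpha s_z(X)-s_y(X)=2w(X)-a(2W-1),\qquad \alpha s_z(X)-s_{y'}(X)=a(2W+1)-2w(X).$$
Both differences are positive exactly when $a=1$ and $w(X)=W$. That is,
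$$\text{neither rival watches }z\iff A_z\text{ contains the anchor and }w(A_z)=W. \tag{2}$$

Suppose that the Partition instance has a solution. Give $z$ the corresponding number goods, the anchor, and all main goods. Give the keeper the token and the remaining number goods, say $p$ of them. This allocation is SIM, and $z$ envies nobody because $K\ge\ell+1$.

No other agent watches $z$. For the rivals, this is (2). A follower other than the keeper has at most $\alpha$ times the impact of $z$ on each good, and strictly less on the main goods. The keeper's impact on $A_z$ is at most $\alpha^2QK+R(\ell+1)<\alpha QK$.

The keeper's impact on their own bundle is $R(p+1)$. Each rival and each other follower has impact at most $\alpha Rp+2W<\alpha R(p+1)$ on it, and so does not watch the keeper. Hence the allocation is $0$-fair.

Now suppose that there is no solution, and let $\mathcal A$ be $k$-fair with $k=m^{1-\varepsilon}$. By (2), some rival watches $z$. Order the agents as $z$, this rival, the other rival, $f_2,\dots,f_{n-2}$. Apply Lemma 1 with the weights $1,\alpha,\alpha,\alpha^2,\dots,\alpha^{n-2}$, whose sum is $\Lambda$. The non-main goods contribute at most $R(\ell+2)\le Q$, and $\mathrm{OPT}\ge QK$. Therefore
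$$\frac{\mathrm{SI}(\mathcal A)}{\mathrm{OPT}}\le\frac\Lambda n\cdot\frac{m+n^2k}{K}+\frac1K\le\frac\Lambda n\Big(1+\frac3C\Big)\Big(1+\frac{n^2}{C^{\varepsilon}}\Big)+\frac1C .$$
Here we used $C\le m=K+\ell+2\le(1+3/C)K$. For a sufficiently large constant $C$, the right-hand side is less than $1/\rho$. ∎

The algorithms of [5] decide whether a SIM and fair allocation exists for a fixed number of aware and unaware agents, small valuations, and unrestricted impacts. By Theorem 3, they cannot be extended to $\alpha$-aware agents unless $\mathrm P=\mathrm{NP}$, even for four agents with uniform valuations.

We next show that the ratio in Theorem 3 is nearly optimal. A long sequence of slowly decreasing impacts is what causes the loss, but such a sequence also makes an equal division valuable. The algorithm plays these two effects against each other.

**Theorem 4.** *Let $\alpha\in(0,1)$ be rational, and let all agents be $\alpha$-aware with identical valuations. A fair allocation of impact at least*
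$$\frac{\mathrm{OPT}}{(1-\alpha)n+\alpha}$$
*can be found in polynomial time. Conversely, for every $n$ there is an instance with uniform valuations and $\mathrm{FOPT}<\mathrm{OPT}/((1-\alpha)n)$.*

*Proof.* Let $v$ be the common valuation. For a good $g$, sort the agents' impacts as $\sigma_1\ge\dots\ge\sigma_n$. Let $h$ be the first index with $\sigma_{h+1}<\alpha\sigma_h$, or $h=n$ if there is none. Let $E(g)$ consist of the first $h$ agents. Then
$$s_i(g)<\alpha s_j(g)\qquad\text{for all } i\notin E(g),\ j\in E(g). \tag{3}$$
For $t<h$ we have $\sigma_t-\sigma_{t+1}\le(1-\alpha)\sigma_t$. Summing gives $\sigma_1\le\alpha\sigma_h+(1-\alpha)\sum_{t\le h}\sigma_t$, and thus
$$\max_i s_i(g)\le\alpha s_j(g)+(1-\alpha)\sum_i s_i(g)\qquad\text{for all }j\in E(g). \tag{4}$$
We construct two fair allocations and return the better one.

**First allocation.** Let $\mathcal A$ give each good $g$ to an agent of $E(g)$, in such a way that
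$$v(A_j\setminus\{g\})\le v(A_i)\qquad\text{whenever } g\in A_j\text{ and } i\in E(g). \tag{5}$$
For goods of positive value, this is a pure Nash equilibrium for weighted jobs on identical machines, where job $g$ may use only the machines in $E(g)$. Such an equilibrium can be computed in polynomial time [7]. Each good $g$ of value zero is then given to an agent of $E(g)$ whose bundle has least value, which preserves (5).

If $i$ watches $j$ and $A_j\ne\emptyset$, then by (3) some $g\in A_j$ has $i\in E(g)$. So (5) shows that $\mathcal A$ is fair.

**Second allocation.** As in [6], compute an EF1 allocation and reassign its bundles. Since valuations are identical, every reassignment is EF1. The best of the $n$ cyclic shifts, $\mathcal B$, has impact at least $\frac1n\sum_i s_i(M)$.

Summing (4) over all goods, with $j$ the owner of $g$ in $\mathcal A$, yields
$$\mathrm{OPT}\le\alpha\,\mathrm{SI}(\mathcal A)+(1-\alpha)n\,\mathrm{SI}(\mathcal B),$$
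which proves the guarantee.

**Lower bound.** Let agent $t\in\{1,\dots,n\}$ have impact $Q\alpha^{t-1}$ on every good, where $Q>0$ clears the denominators. Then $\mathrm{OPT}=Qm$, and agent $t+1$ always watches agent $t$. Lemma 1 gives
$$\frac{\mathrm{FOPT}}{\mathrm{OPT}}\le\Big(1+\frac{n^2}{m}\Big)\frac{1-\alpha^n}{(1-\alpha)n}.$$
This is less than $1/((1-\alpha)n)$ for large $m$. ∎

## 5 Constant Number of Agents

We return to populations of aware and unaware agents, now with arbitrary additive valuations. Let $\nu\ge1$ bound the value of a single good. The algorithms of [5] have a running time of the form $(\nu m)^{O(n^2)}$. We show that the right exponent depends on the number of unaware agents and on the size of ties in impact.

**Theorem 5.** *Let $1\le c\le n$ and $2\le d\le n$. Consider deciding whether a fair SIM allocation exists, when exactly $c$ agents are unaware and every good has at most $d$ maximizers.*

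1. *The problem can be solved in time $(2\nu m)^{O(n(c+d))}$ times a polynomial in the input length.*
2. *Assuming ETH, there is an absolute constant $\gamma>0$ such that, for every fixed $n\ge5$, $c$, and $d$, the problem cannot be solved in time $O(\nu^{\gamma n(c+d)}2^{\gamma m})$. This holds even for 0/1 impacts.*

*In particular, under ETH and with unrestricted ties, there is no $f(n)(\nu m)^{o(n^2)}$-time algorithm even for one unaware agent.*

We use a standard consequence of ETH, obtained by sparsification [9] and copying of variables [10]. Call a CNF formula *$N$-sparse* if it has at most $N$ variables and at most $N$ clauses, each clause has one to three literals, and each variable occurs one to three times. Under ETH, there is $\eta>0$ such that satisfiability of $N$-sparse formulas cannot be decided in time $O(2^{\eta N})$.

The next lemma follows the approach of [3]. It spreads the formula over the bins, reuses digit positions between bins, and keeps one bin for unused pieces. In addition, we spread the digits over $r$ coordinates.

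**Lemma 2.** *Fix integers $b,r\ge1$. From an $N$-sparse formula $\varphi$ one can compute in polynomial time*

- *a list of at most $12N$ vectors in $\mathbb N_0^r$, each with two allowed bins among $0,\dots,2b$,*
- *capacities $t_0,\dots,t_{2b}\in\mathbb N_0^r$, and*
- *an integer $T$ bounding all entries, with $14N\le T\le14N\cdot10^{8N/(br)+9}$,*

*such that $\varphi$ is satisfiable if and only if the vectors can be placed in allowed bins without exceeding any capacity in any coordinate.*

*Proof.* Form the bipartite multigraph whose nodes are the variables and clauses, and whose edges are the occurrences of variables in clauses. Assign the variables evenly to bins $1,\dots,b$ and the clauses evenly to bins $b+1,\dots,2b$. A node *touches* its bin, and an edge touches the two distinct bins of its endpoints.

Each bin is touched by at most $4\lceil N/b\rceil$ nodes and edges. We can therefore greedily label all nodes and edges with $S=8\lceil N/b\rceil$ labels so that those touching a common bin have distinct labels. Let $\ell=\lceil S/r\rceil\le8N/(br)+9$. Identify the labels with distinct pairs $(i,p)$, where $1\le i\le r$ and $0\le p<\ell$. If $x$ has label $(i,p)$, let $e(x)$ be the vector with $10^p$ in coordinate $i$ and zeros elsewhere.

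A variable has two *patterns*: the set of its positive occurrences and the set of its negative occurrences. The patterns of a clause are the proper subsets of its edges. We create two kinds of vectors.

- For each edge $x$, the vector $e(x)$, allowed in the two bins that $x$ touches.
- For each node $y$ and each pattern $P$ of $y$, the vector $e(y)+\sum_{x\in P}e(x)$, allowed in the bin of $y$ and in bin $0$.

There are at most $3N+2N+7N=12N$ vectors, and their entries are below $10^\ell$. For $j\ge1$, let $t_j$ be the sum of $e(x)$ over all nodes and edges $x$ touching bin $j$. Let $t_0$ be the sum of all vectors minus $\sum_{j\ge1}t_j$. This is non-negative: every node occurs in a pattern vector, and every edge occurs both in its own vector and in a pattern vector of its variable. We take $T=14N\cdot10^\ell$.

Total capacity equals total size, so a placement is feasible if and only if it fills each of the bins $1,\dots,2b$ exactly. At most seven vectors allowed in such a bin use any given decimal position, so there are no carries. Hence bin $j\ge1$ is filled exactly if and only if, for each of its nodes $y$:

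- it contains exactly one pattern vector of $y$, say for the pattern $P_y$, and
- it contains the vector of an edge $x$ at $y$ precisely when $x\notin P_y$.

Each edge vector goes to exactly one of its two bins. So a feasible placement exists if and only if patterns can be chosen with every edge in the pattern of exactly one endpoint. Choosing the variable patterns amounts to choosing a truth assignment, whose true occurrences they contain. The pattern of each clause must then be its set of false occurrences. This is a proper subset exactly when the clause is satisfied. ∎

We now let one group of agents hold the bins and another group check the coordinates. An aware agent can check a bundle only by being a maximizer of all its goods, and could then take some of those goods. A single unaware agent suffices to prevent this.

*Proof of Theorem 5.* **Algorithm.** In a SIM allocation, an aware agent $i$ watches $j$ if and only if $i$ is a maximizer of every good in $A_j$. For each $j$, guess one good $g_j\in A_j$, or that $A_j$ is empty. There are at most $(m+1)^n$ guesses. Call a pair $(i,j)$ *relevant* if $i=j$, or $i$ is unaware, or $i$ is a maximizer of $g_j$. There are at most $n(c+d+1)$ relevant pairs, and no other pair can violate fairness.

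Process the goods one at a time, assigning each to a maximizer consistently with the guess. For every relevant pair, record $v_i(A_j)$, the largest value to $i$ of a good in $A_j$, and whether $i$ is a maximizer of all goods in $A_j$. These data determine fairness and take at most $\big(2(\nu m+1)(\nu+1)\big)^{n(c+d+1)}$ values. Dynamic programming over the reachable values proves the first claim.

**Lower bound.** Let $b=\lfloor n/5\rfloor$ and $r=\min\{b,\max\{c,d-2\}\}$. We have $b\ge n/9\ge(c+d)/18$ and $\max\{c,d-2\}\ge(c+d)/4$. Hence $br\ge n(c+d)/162$. Apply Lemma 2 to an $N$-sparse formula $\varphi$.

The agents are *holders* $h_0,\dots,h_{2b}$, *observers* $o_1,\dots,o_r$, a *guard* $u$, and idle agents that bring the total to $n$. Holders and idle agents value every good at zero. The goods are listed below; all impacts not listed are zero.

| Good | Impact 1 for | Value to $o_i$ | Value to $u$ |
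|---|---|---|---|
| one for each vector $w$ | the holders of its allowed bins | $w_i$ | 1 |
| $L_j$, $0\le j\le 2b$ | $h_j$ | $T$ | 1 |
| $F_j$, $0\le j\le 2b$ | $h_j$ | $T-(t_j)_i$ | 1 |
| $P_a$, $1\le a\le r$ | $o_a$ | $T$ if $a=i$, else 0 | $T$ |
| $P'_a$, $1\le a\le r$ | $o_a$ | 0 | $T$ |
| $G$ | $u$ | 0 | $T$ |

Call the goods in the first three rows *packing goods*. We complete the instance in one of two ways.

- If $r\le c$, all observers are unaware.
- If $r>c$, then $r\le d-2$. All observers are aware and also have impact 1 on every packing good. The guard is unaware.

In both cases we make further non-observers unaware until there are exactly $c$ unaware agents. Every good has at most $d$ maximizers.

Consider a fair SIM allocation. We claim that all packing goods go to holders and that every observer watches every holder. In the first case this is immediate. In the second, the guard holds only $G$, and $o_i$ holds $P_i$ and $P'_i$. If $o_i$ also held a packing good, the guard would value this bundle at more than $T$ after the removal of any one good, contradicting fairness. So the holders receive all packing goods, and by SIM nothing else. The observers are maximizers of these goods and therefore watch the holders.

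It follows that $o_i$ has value exactly $T$, and that $h_j$ holds $L_j$, $F_j$, and vectors allowed in bin $j$. Let $x_j$ be the sum of these vectors. For $o_i$, the good $L_j$ is a most valuable good of this bundle. So fairness of $o_i$ towards $h_j$ is equivalent to
$$T\ge T-(t_j)_i+(x_j)_i ,$$
that is, to $(x_j)_i\le(t_j)_i$. Thus the allocation yields a feasible placement.

Conversely, a feasible placement defines a SIM allocation of this form. The observers are EF1 towards the holders by the same inequality, and they value the remaining agents' bundles at zero. The guard has value $T$, values each holder's bundle at most $12N+2\le T$, and values each observer's bundle at $T$ after one removal. So the allocation is fair.

Hence a fair SIM allocation exists if and only if $\varphi$ is satisfiable. For fixed $n$, the instance has $m\le12N+O(1)$ and $\nu=T$. An algorithm with the excluded running time would therefore decide $\varphi$ in time
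$$N^{O(1)}\cdot10^{8\cdot162\,\gamma N}\cdot2^{12\gamma N}.$$
For a sufficiently small absolute constant $\gamma$, this is $O(2^{\eta N})$, contradicting ETH. ∎

## 6 Discussion

The polynomial-time guarantee for socially aware agents depends on every agent being aware. With one exception, the best approximation ratio becomes linear in $n$ already for uniform valuations, unless $\mathrm P=\mathrm{NP}$. Under ETH, exact algorithms then need the same order of exponent as for a fully unaware population. Weakening everyone's awareness has a more gradual effect: for identical valuations, the loss is bounded exactly when $1-\alpha=O(1/n)$. We close with two questions.

**Different Valuations.** Theorem 4 uses identical valuations for both of its allocations. For arbitrary additive valuations, is there always a $k$-fair allocation of impact $\Omega\big(\mathrm{OPT}/(1+(1-\alpha)n)\big)$, with $k$ depending only on $n$? For fixed $\alpha$ this follows from [6] with $k=2$. The open range is $\alpha\to1$.

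**Exact Constants.** The ratio between our upper and lower bounds tends to one as $c\to\infty$ with $c=o(n)$, and also as $\alpha\to1$ with $(1-\alpha)n\to\infty$. For a single unaware agent and uniform valuations, we place the approximation threshold between roughly $n/3$ and $n$. Its exact value remains open.
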